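# Stochastic differential variational inequalities with noisy multipliers: the limit of vanishing monotonicity with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**: We determine the limit of a linear stochastic complementarity system when its modulus of strong monotonicity $\epsilon$ tends to zero and its multiplier enters the diffusion coefficient with amplitude $\gamma$. Under a nondegeneracy condition and a Harrison–Reiman condition, the solutions converge uniformly to the classical reflected diffusion if and only if $\gamma^2=o(\epsilon\log(1/\epsilon))$. At and above this threshold, the noise changes the direction of reflection, the constraints are violated by spikes of order one, and the limit can have Cauchy jumps along the boundary. All coefficients of the limit are explicit. We apply the results to a bridge of ideal diodes and to a clamp driven by several noises.

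## 1 Introduction

The systematic theory of differential variational inequalities is due to Pang and Stewart [11]. Zhang, Chen, Huang and Li [19] added Brownian noise. For the resulting stochastic differential variational inequality (SDVI), they proved well-posedness and convergence of the Euler scheme under strong monotonicity. Penalty schemes, models with jumps and infinite-dimensional versions have followed; see [16], which also assumes strong monotonicity, and its references.

In the circuit model of [19, Section 5.1], the multiplier enters the diffusion coefficient, and the operator is strongly monotone only because of a term $\epsilon I$. The simulations there confine the multiplier to a box and suggest that the solutions approach a solution with $\epsilon=0$. The multiplier of an ideal diode, however, ranges over a cone. We ask what the limit is in that case, and consider the SDVI

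$$
\left\{
\begin{aligned}
&dx^\epsilon=\Big[f_\epsilon(t,x^\epsilon)+\sum_{i=1}^m u^\epsilon_i b_i\Big]dt+\Big[g_\epsilon(t,x^\epsilon)+\gamma\sum_{i=1}^m u^\epsilon_iD_i\Big]dW,\quad x^\epsilon(0)=x_0,\\
&u^\epsilon\in\mathbb R^m_+,\qquad \langle Qx^\epsilon+\epsilon u^\epsilon,v-u^\epsilon\rangle\ge0,\quad\forall v\in\mathbb R^m_+ .
\end{aligned}\right.\tag{1.1}
$$

Here $W$ is an $l$-dimensional Brownian motion, $b_i\in\mathbb R^n$, $D_i\in\mathbb R^{n\times l}$, and $Q\in\mathbb R^{m\times n}$ has rows $q_i$. The amplitude is $\gamma=\gamma(\epsilon)\in(0,1]$, and $f_\epsilon,g_\epsilon$ converge to functions $f,g$.

The inequality gives $u^\epsilon=(Qx^\epsilon)^-/\epsilon$. With $\gamma=0$, therefore, (1.1) is the penalty approximation of a diffusion reflected along the vectors $b_i$. Penalty and Yosida approximations are well understood; see [10, 15] for normal reflection, [4] for the half-line and [7] for maximal monotone drifts. The general theorem of Amponsah and Sarantsev [1] on oblique reflection lets the diffusion coefficient vary with $\epsilon$. It requires locally uniform convergence of that coefficient near the closed domain, which in (1.1) means $\gamma=o(\epsilon)$. Our first aim is to find how large $\gamma$ can be before the classical conclusion fails.

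On the other hand, strong multiplicative noise is known to produce spikes in scalar equations (Bauer and Bernard [2], Bernardin et al. [3]). Regions of large diffusivity are known to produce nonlocal boundary behavior (Freidlin, Koralov and Wentzell [6]). We know of no multidimensional result in which such noise competes with a penalty drift. Our second aim is to identify the limit of (1.1) at every noise level. Suppose that

$$\kappa=\lim_{\epsilon\to0}\frac{\epsilon\log(1/\epsilon)}{\gamma^2}\in[0,\infty]\tag{1.2}$$

exists, and put

$$\beta_i=q_i\cdot b_i,\quad \delta_i=|D_i^\top q_i|,\quad e_i=\frac{D_i^\top q_i}{\delta_i},\quad r_i=\frac{D_ie_i}{\delta_i},\quad G_i=\frac{D_i}{\delta_i}-r_ie_i^\top,$$

$$\theta_i=e^{-\kappa\beta_i/\delta_i^2},\qquad \alpha_i=\frac{1-\theta_i}{\beta_i},\qquad \nu_i=\alpha_ib_i+\theta_ir_i,$$

with $\alpha_i=0$ when $\kappa=0$. The limit system is

$$
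\left\{
\begin{aligned}
&X(t)=x_0+\int_0^tf(s,X)ds+\int_0^tg(s,X)dW+\sum_{i=1}^m\big[\nu_iL_i(t)+J_i(\theta_iL_i(t))\big],\\
&QX\ge0,\qquad dL_i\ge0,\qquad (q_i\cdot X)\,dL_i=0,
\end{aligned}\right.\tag{1.3}
$$

where the $J_i$ are independent Cauchy processes with

$$\mathbb E\,e^{\mathrm i z\cdot J_i(a)}=e^{-a|G_i^\top z|},\qquad z\in\mathbb R^n.\tag{1.4}$$

Thus the noise supplies the fraction $\theta_i$ of the push on the $i$-th face. For any fixed $\gamma>0$ we have $\kappa=0$. Then $\int u^\epsilon dt\to0$, the vectors $b_i$ disappear from the limit, and the noise alone enforces the constraints, even if the $b_i$ point outwards.

The paper makes two contributions. One is the convergence of (1.1) to (1.3), with the law of the deepest spike (Theorem 4.1). The other is the sharp threshold $\gamma^2\asymp\epsilon\log(1/\epsilon)$ (Theorem 4.2). Several tools are borrowed. Scale functions are used for scalar problems in [2, 4], and [2] resolves spikes by a time change and Skorokhod's lemma. The Cauchy process appears through Spitzer's representation [17]. The first part of Lemma 4.4 is a version of the boundary property of Reiman and Williams [12].

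Section 2 collects notation and known lemmas. Section 3 treats uniqueness for (1.3), Section 4 proves convergence, and Section 5 contains two applications.

## 2 Preliminaries

We fix some notation and recall three lemmas.

**Definition 2.1.**

- Inequalities between vectors, and the parts $y^\pm=\max(\pm y,0)$, are taken coordinatewise. We write $\mathcal C=\{x:Qx\ge0\}$.
- A measure is *carried by* a set if it vanishes on the complement.
- The symbol $\Rightarrow$ denotes convergence in law. The constants $c,C>0$ may change from line to line and do not depend on $\epsilon$.

**Lemma 2.1** ([13, Chapter VI]; [5] for (v)). *Let $Y=Y(0)+M+V$ be a real continuous semimartingale, with local martingale part $M$ and right local times $\Lambda^a$.*

*(i) For Borel $\psi\ge0$, $\int_0^s\psi(Y)d\langle Y\rangle=\int\psi(a)\Lambda^a_s\,da$. Moreover, $\Lambda^0_s=\lim_{a\downarrow0}a^{-1}\int_0^s1_{\{0<Y<a\}}d\langle Y\rangle$, and Tanaka's formula gives $\mathbb E\Lambda^a_s\le C\,\mathbb E[\langle M\rangle_s^{1/2}+\int_0^s|dV|]$ for all $a$.*

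*(ii) If $Y\ge0$, then $d\Lambda^0=2\cdot1_{\{Y=0\}}dV$.*

*(iii) If the last expectation in (i) is finite, then $a$ times the number of downcrossings of $[0,a]$ before time $s$ tends to $\frac12\Lambda^0_s$ in $L^1$ as $a\downarrow0$.*

*(iv) Let $Y(0)=0$. Let $k$ be bounded, predictable, and constant on the closure of every interval on which $Y\neq0$. Then $kY=\int k\,dY$.*

*(v) For every bounded stopping time $\sigma$, $\mathbb E\max_{[0,\sigma]}|M|^{1/2}\le C\,\mathbb E(\max_{[0,\sigma]}M)^{1/2}$.*

**Lemma 2.2.** *Let $\zeta,\ell$ be continuous real functions on $[s_0,s_1]$ with $\ell(s_0)=0$. If $\ell$ is locally constant on $\{\zeta+\ell>0\}$, then $\max\ell\le\max\zeta^-$.*

*Proof.* Given $s$, let $s'\le s$ be the last time at which $\zeta+\ell\le0$. Then $\ell(s)=\ell(s')\le\zeta(s')^-$. If there is no such time, then $\ell(s)=0$. ∎

If a matrix $\bar P\ge0$ has spectral radius less than one, then $(I-\bar P)^{-1}=\sum_k\bar P^k\ge0$. Hence

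$$\mu\le\mu_0+\bar P\mu\quad\text{implies}\quad\mu\le(I-\bar P)^{-1}\mu_0.\tag{2.1}$$

**Lemma 2.3** (cf. [8]). *Let $\bar P$ be as above. Suppose that $\bar R_{ii}=1$ and $|\bar R_{ij}|\le\bar P_{ij}$ for $i\ne j$. For each continuous path $\zeta$ in $\mathbb R^m$ with $\zeta(0)\ge0$, there is a unique continuous nondecreasing $L=\Phi(\zeta)$ such that*

$$L(0)=0,\qquad\zeta+\bar RL\ge0,\qquad(\zeta+\bar RL)_i\,dL_i=0 .$$

*The map $\Phi$ is Lipschitz in the supremum norm of $[0,s]$, uniformly in $s$. The path $L$ is constant on every interval on which $\zeta$ is constant.*

*Proof.* By Skorokhod's one-dimensional lemma, the conditions are equivalent to $L_i(s)=\max_{[0,s]}(\zeta_i+\sum_{j\ne i}\bar R_{ij}L_j)^-$. Iteration gives existence, and (2.1) gives uniqueness and the Lipschitz bound. The last assertion follows from uniqueness. ∎

## 3 Uniqueness of the solutions for the limit system

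In this section we give three conditions under which (1.3) determines the law of its solution. We need the following assumption.

**Assumption 3.1.**

(i) $x_0\in\mathcal C$. The functions $f,g$ are Lipschitz on $[0,\infty)\times\mathbb R^n$, and $|f|+|g|\le C(1+|x|)$.

(ii) On $[0,\infty)\times\mathcal C$ we have $|g^\top q_i|\ge c$, and the two vectors $g^\top q_i,g^\top q_j$ are linearly independent whenever $i\ne j$.

(iii) $\delta_i>0$ for all $i$. If $\kappa>0$, then also $\beta_i>0$.

(iv) $QG_j=0$ for all $j$, and $P_{ij}:=-q_i\cdot r_j\ge0$ for $i\ne j$. The matrix $\bar P$ has spectral radius less than one, where

$$\bar P_{ij}=\begin{cases}P_{ij},&\kappa=0,\\ \max(P_{ij},|P'_{ij}|),&\kappa>0,\end{cases}\qquad P'_{ij}=-\frac{q_i\cdot b_j}{\beta_j}\quad(i\neq j).$$

The diagonals of $P,P',\bar P$ are zero, and $P'$ is used only when $\kappa>0$.

The definitions give $q_i\cdot r_i=1$, $q_i^\top G_i=0$ and $G_ie_i=0$. In particular, (iv) is automatic when $m=1$. Also, $G_i=0$ exactly when $D_i$ has rank one. Put

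$$R=Q[r_1,\dots,r_m]=I-P,\qquad \bar R=Q[\nu_1,\dots,\nu_m].$$

Since $R$ is invertible, $Q$ has rank $m$. The matrix $\bar R$ satisfies the hypothesis of Lemma 2.3, and $\Phi$ always refers to it.

A *solution* of (1.3) is a tuple $(X,L,W,J)$ on a space with a filtration $(\mathcal G_t)$ for which (1.3) holds and:

- $W$ is a $(\mathcal G_t)$-Brownian motion;
- the $J_i$ are independent Lévy processes satisfying (1.4), whose entire paths are $\mathcal G_0$-measurable;
- $X$ is adapted and càdlàg, and $L$ is adapted and continuous with $L(0)=0$.

**Theorem 3.1.** *Under Assumption 3.1, the law of $(X,L,W,J)$ is unique in each of the following cases:*

*(a) $\theta_iG_i=0$ for all $i$;*

*(b) $Qf$ and $Qg$ depend on $x$ only through $Qx$;*

*(c) $m=1$.*

*In cases (a) and (b), the solution is pathwise unique and $L$ is a measurable function of $W$. In case (a), so is $X$.*

*Proof.* (a) The system reads $X=\xi+\sum_i\nu_i\Phi_i(Q\xi)$, where $\xi=x_0+\int f(s,X)ds+\int g(s,X)dW$. By Lemma 2.3, this is an equation for $\xi$ with nonanticipating Lipschitz coefficients. Picard iteration and Gronwall's inequality give a pathwise unique solution adapted to $W$.

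(b) Since $QJ_i=0$ and $Q$ has a right inverse, $(QX,L)$ solves a closed Lipschitz system of type (a). Given $L$ and $J$, the process $X$ solves a Lipschitz equation with a prescribed adapted càdlàg forcing term. It is therefore a fixed measurable function of $(W,J)$.

(c) We use Watanabe's reduction [18] by time change, rotation and change of drift. Drop the index $i$, and put $\phi=g^\top q$ and $\mathsf n=\phi/|\phi|$. Let $t(s)$ be the inverse of $\int_0^t|\phi(t',X)|^2dt'$, and set $\tilde X=X\circ t$ and $\tilde L=L\circ t$. Then $\tilde W(s)=\int_0^{t(s)}|\phi|\,dW$ is a Brownian motion, and

$$dt=|\phi|^{-2}ds,\qquad d\tilde X=|\phi|^{-2}f\,ds+|\phi|^{-1}g\,d\tilde W+d[\nu\tilde L+J(\theta\tilde L)].\tag{3.1}$$

Take an independent real Brownian motion $B$, and define

$$W^0=\int\mathsf n\cdot d\tilde W,\qquad W'=\int(I-\mathsf n\mathsf n^\top)d\tilde W+\int\mathsf n\,dB .$$

By Lévy's theorem, $(W^0,W')$ is a Brownian motion in $\mathbb R^{1+l}$. Moreover, $d\tilde W=\mathsf n\,dW^0+(I-\mathsf n\mathsf n^\top)dW'$.

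Let $\sigma_k=k\wedge\inf\{s:|\tilde X(s)|\ge k\}$ and $W^*=W^0+\int_0^{\cdot\wedge\sigma_k}|\phi|^{-2}q\cdot f\,ds$. Girsanov's theorem gives an equivalent measure $\mathbb P_k$, equal to $\mathbb P$ on $\mathcal G_0$, under which $(W^*,W')$ is a Brownian motion independent of $J$. Up to $\sigma_k$ we have $q\cdot\tilde X=q\cdot x_0+W^*+\tilde L$, and so

$$\tilde L(s)=\max_{[0,s]}(q\cdot x_0+W^*)^-.$$

Thus, up to $\sigma_k$, (3.1) is a Lipschitz equation for $(t,\tilde X)$ driven by $(W^*,W')$, with a forcing term determined by $(W^*,J)$. The stopped processes $t,\tilde X,\tilde L,W\circ t$ and the density $d\mathbb P/d\mathbb P_k$ are therefore measurable functions of $(W^*,W',J)$. These functions are the same for every solution. Hence the joint law of $J$ and the stopped processes under $\mathbb P$ is unique. Let $k\to\infty$. ∎

## 4 Convergence of the solutions for SDVI

In this section we prove that the limit points of (1.1) solve (1.3). We keep Assumption 3.1 and add the following one.

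**Assumption 4.1.**

(i) For each $\epsilon$, the functions $f_\epsilon,g_\epsilon$ are Lipschitz. They satisfy $|f_\epsilon|+|g_\epsilon|\le C(1+|x|)$ and converge to $f,g$ uniformly on compact subsets of $[0,\infty)\times\mathcal C$.

(ii) For all $i,t,x$ and all small $\epsilon$, with $u=(Qx)^-/\epsilon$,

$$\Big|\Big(g_\epsilon(t,x)+\gamma\sum_ju_jD_j\Big)^\top q_i\Big|\ge c\,(1+\gamma u_i).$$

**Remark 1.** Condition (ii) says that the multiplier cannot switch off the normal noise. Suppose that $g_\epsilon=g$ and $|g^\top q_i|\ge c$ everywhere. Then (ii) holds if each multiplier has its own noise, that is, $gD_i^\top=0$ and $D_iD_j^\top=0$ for $i\ne j$. It also holds if $m=1$ and $g^\top q_1\cdot e_1\ge0$. It cannot be omitted: for $dx=u\,dt+(1-u)dW$ with $u=x^-/\epsilon$ and $x_0=0$, one has $x\ge-\epsilon$, so there are no spikes although $\kappa=0$.

For fixed $\epsilon$, (1.1) is a Lipschitz equation with a unique strong solution. Put

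$$y^\epsilon=Qx^\epsilon,\qquad\eta_i=\frac{\epsilon}{\gamma\delta_i},\qquad\lambda_i=\frac{\epsilon}{\gamma^2\delta_i^2},\qquad v_i=\gamma\delta_iu^\epsilon_i=\frac{(y^\epsilon_i)^-}{\eta_i}.$$

Then $\eta_i^2=\epsilon\lambda_i$ and $\epsilon(u_i^\epsilon)^2=\lambda_iv_i^2$. Define

$$A^\epsilon_i=\int u^\epsilon_i\,dt,\qquad S^\epsilon_i=\int v_i^2\,dt,\qquad Z^\epsilon_i=\int v_i\,dW,\qquad N^\epsilon_i=e_i\cdot Z^\epsilon_i,$$

and $\xi^\epsilon=x_0+\int f_\epsilon\,dt+\int g_\epsilon\,dW$. With this notation,

$$x^\epsilon=\xi^\epsilon+\sum_i(b_iA^\epsilon_i+r_iN^\epsilon_i+G_iZ^\epsilon_i).\tag{4.1}$$

We slow the spikes down with the clock

$$\Theta^\epsilon(t)=t+\sum_i\big(A^\epsilon_i(t)+S^\epsilon_i(t)\big).$$

Let $\tau^\epsilon$ be its inverse, and let $\Upsilon^\epsilon=\big((x^\epsilon,\xi^\epsilon,W,Z^\epsilon,A^\epsilon,S^\epsilon)\circ\tau^\epsilon,\ \tau^\epsilon\big)$.

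**Lemma 4.1.** *The family $\Upsilon^\epsilon$ is tight for locally uniform convergence. Suppose that, along a sequence, $\Upsilon^\epsilon\Rightarrow(x,\xi,w,Z,A,S,\tau)$ and $\epsilon/\gamma^2\to\lambda\in[0,\infty]$. Put $y=Qx$ and $N_i=e_i\cdot Z_i$, and let $(\mathcal F_s)$ be the usual filtration of the limit. Then the limit satisfies (4.1), $\tau(s)+\sum_i(A_i+S_i)(s)=s$, and the following statements.*

*(i) $w$ and $Z_i$ are martingales with brackets $\langle w\rangle=\tau I$, $\langle Z_i\rangle=S_iI$ and $\langle w,Z_i\rangle=0$. Moreover, $\xi=x_0+\int f(\tau,x)d\tau+\int g(\tau,x)dw$.*

*(ii) $d\tau$ is carried by $\{y>0\}$, $dS_i$ by $\{y_i<0\}$, and $dA_i$ by $\{y_i\le0\}$.*

*(iii) If $\lambda=0$, then $dA_i$ is carried by $\{y\ge0\}$. If $\lambda>0$, then $dS_i\le Cy_i^-dA_i$.*

*(iv) If $\kappa=0$, then $A=0$.*

*Proof.* The functions $\tau^\epsilon$, $A_i^\epsilon\circ\tau^\epsilon$ and $S_i^\epsilon\circ\tau^\epsilon$ are nondecreasing and add up to $s$, so they are 1-Lipschitz. By (4.1), the Burkholder–Davis–Gundy (BDG) inequality and Gronwall's inequality, all moments of $\max_{[0,s]}|\Upsilon^\epsilon|$ are bounded uniformly in $\epsilon$. The same estimates give $\mathbb E|\Upsilon^\epsilon(s_1)-\Upsilon^\epsilon(s_2)|^4\le C_s|s_1-s_2|^2$ on $[0,s]$. This proves tightness.

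By Assumption 4.1(ii), $d\langle y^\epsilon_i\rangle\ge c(1+v_i^2)dt$. Lemma 2.1(i) now gives, for Borel $\psi\ge0$,

$$\mathbb E\int_0^{\tau^\epsilon(s)}\psi(y^\epsilon_i)(1+v_i^2)\,dt\le C_s\int\psi(a)\,da.\tag{4.2}$$

Let $\mathcal T_i^\epsilon=\int_0^{\tau^\epsilon(s)}1_{\{y^\epsilon_i<0\}}dt$. We claim that

$$\mathbb E\,\mathcal T^\epsilon_i\le C_s\min(\eta_i,\sqrt\epsilon).\tag{4.3}$$

For the first bound, take $\psi(a)=1_{\{a<0\}}(1+a^2/\eta_i^2)^{-1}$. For the second, take $\psi=1_{(-\sqrt\epsilon,0)}$. The time spent below $-\sqrt\epsilon$ is at most $s\sqrt\epsilon$, because $\int(y^\epsilon_i)^-dt=\epsilon A^\epsilon_i$.

(i) The martingale properties pass to the limit by the moment bounds. The cross brackets vanish because $\int_0^{\tau^\epsilon(s)}v_i\,dt\le(s\mathcal T^\epsilon_i)^{1/2}\to0$ in $L^1$. By (4.3) and Assumption 4.1(i), replacing $f_\epsilon,g_\epsilon$ by $f,g$ changes $\xi^\epsilon\circ\tau^\epsilon$ by a term that tends to zero locally uniformly in probability. The integrals then converge by [9, Theorem 2.2], which applies because the variations and brackets of the integrators are uniformly bounded on $[0,s]$.

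(ii) The identities $\int(y^\epsilon_i)^+d(A_i^\epsilon+S_i^\epsilon)=0$ and $\int(y^\epsilon_i)^-dt=\epsilon A^\epsilon_i$ pass to the limit. So does (4.2) for continuous $\psi$. It shows that $d\tau+dS_i$ does not charge $\{y_i=0\}$.

(iii) Pass to the limit in

$$\int(y^\epsilon_j)^-dA^\epsilon_i=\epsilon\int u^\epsilon_iu^\epsilon_j\,dt\le\lambda_iS^\epsilon_i+\lambda_jS^\epsilon_j\qquad\text{and}\qquad dS^\epsilon_i=\lambda_i^{-1}(y^\epsilon_i)^-dA^\epsilon_i,$$

respectively.

(iv) On $\{y_i^\epsilon\le-1\}$ we have $u^\epsilon_i\le\lambda_iv_i^2$. Elsewhere use (4.2) with $\psi(a)=\epsilon^{-1}|a|(1+a^2/\eta_i^2)^{-1}1_{(-1,0)}(a)$. This yields

$$\mathbb EA^\epsilon_i(\tau^\epsilon(s))\le C_s\lambda_i\big[1+\log(1+\eta_i^{-2})\big].$$

Since $\eta_i\ge\epsilon/\delta_i$, the right side tends to zero when $\kappa=0$. ∎

We fix such a sequence and, by Skorokhod's representation, assume that $\Upsilon^\epsilon$ converges almost surely. An *excursion* is a connected component of $\{s:x(s)\notin\mathcal C\}$. By Lemma 4.1, $\xi$ is constant on excursions, and $A_i,N_i$ are locally constant on $\{y_i>0\}$.

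**Lemma 4.2.** *If $\lambda>0$, then $S=0$, $Z=0$ and $y\ge0$.*

*Proof.* Here $\kappa=\infty$, so $\beta_i>0$. Let $\varrho=\sum_iy_i^-$. On $\{\varrho>0\}$ we have $d\tau=0$, and hence

$$d\langle\varrho\rangle\le C\sum_idS_i\le C\varrho\sum_idA_i.$$

By Lemma 2.1(i), the local time of $\varrho$ at zero vanishes.

Fix $s,a>0$. Let $\sigma_1<\sigma_1'<\sigma_2<\cdots$ be the successive times at which $\varrho$ reaches $a$ and then returns to $0$. Lemma 2.1(iii) gives

$$\lim_{a\downarrow0}\ a\sum_k\mathbb P(\sigma_k<s)=0.\tag{4.4}$$

On $[\sigma_k\wedge s,\sigma'_k\wedge s]$, let $\Delta$ denote the increment from the left endpoint, and put $\ell_i=\beta_i\Delta A_i+\Delta N_i$. Since $\xi$ is constant there,

$$\Delta y_i=\ell_i-\sum_{j\ne i}\big[P_{ij}\ell_j+(P'_{ij}-P_{ij})\beta_j\Delta A_j\big].$$

Lemma 2.2 implies

$$\max\ell_i\le a1_{\{\sigma_k<s\}}+\sum_{j\ne i}\big[P_{ij}\max\ell_j+(P'_{ij}-P_{ij})^+\beta_j\max\Delta A_j\big].$$

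Put $\mu_i=\mathbb E\max\ell_i<\infty$. Optional stopping for $N_j$ gives $\beta_j\mathbb E\max\Delta A_j\le\mu_j$. Hence $\mu_i\le a\mathbb P(\sigma_k<s)+(\bar P\mu)_i$, and (2.1) yields $\mathbb E\max\Delta A_i\le Ca\,\mathbb P(\sigma_k<s)$.

Summing over $k$ and using (4.4), we get $\mathbb E\int_0^s1_{\{\varrho>a\}}dA_i\to0$ as $a\downarrow0$. Thus $dA$ does not charge $\{\varrho>0\}$, and Lemma 4.1(iii) gives $S=0$ and $Z=0$. Then $y$ is constant on each excursion. By continuity, there are no excursions. ∎

In all cases, therefore, both $\xi$ and $A$ are constant on excursions. Let $s^\circ$ be the last time in $[0,s]$ at which $y\ge0$, and put

$$\bar y(s)=y(s^\circ),\qquad\bar N(s)=N(s^\circ),\qquad h=\bar N-N.$$

Then

$$\bar y=y+Rh=Q\xi+\sum_j(Qb_jA_j+Qr_j\bar N_j)\ge0.\tag{4.5}$$

**Lemma 4.3.** *The processes $h$ and $\bar y$ are continuous, $h\ge y^-$, and $h_i=0$ on $\{\bar y_i>0\}$. Moreover, $\bar N_i(s)=\max_{[0,s]}N_i$.*

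*Proof.* Consider a compact interval that starts at the left endpoint of an excursion and ends inside it. There $y_i=\bar y_i-h_i+(Ph)_i$. Lemma 2.2 with $\ell=-h_i$ shows that the numbers $\mu_i=\max(-h_i)$ satisfy $\mu\le P\mu$. By (2.1), $h\ge0$. Hence $y_i\ge\bar y_i-h_i$, and $h\ge y^-$.

If $\bar y_i>0$ on this interval, then $y_i>0$ wherever $h_i=0$. The zero set of $h_i$ is then open, closed and nonempty, so $h_i\equiv0$ there. For $\mathcal I=\{i:\bar y_i=0\}$ we obtain

$$h_{\mathcal I}=-R_{\mathcal I\mathcal I}^{-1}y_{\mathcal I}\le R_{\mathcal I\mathcal I}^{-1}y^-_{\mathcal I},$$

because $R_{\mathcal I\mathcal I}^{-1}\ge0$. Thus $|h|\le C|y^-|$, which proves continuity.

Next, let $\sigma_k,\sigma_k'$ be the successive times at which $h_i$ reaches $a$ and returns to $0$. Let $\chi_a$ be the indicator of $\bigcup_k(\sigma_k,\sigma_k']$. Since $N_i+h_i$ is constant on each of these intervals,

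$$\Big|\int_0^s\chi_a\,dN_i+h_i(s)-a\,\#\{k:\sigma_k\le s\}\Big|\le a.$$

The measure $dS_i$ is carried by $\{h_i>0\}$, so the integral tends to $N_i(s)$ in $L^2$ as $a\downarrow0$. Hence $\bar N_i=N_i+h_i$ is nondecreasing. It is also locally constant on $\{h_i>0\}$, and Skorokhod's lemma gives the last assertion. ∎

Put $L_i=\beta_iA_i+\bar N_i$. This process is nondecreasing, since either $\beta_i>0$ or $A=0$. The measure $dL_i$ is carried by $\{y\ge0,\ y_i=0\}$. Let $\Gamma$ be the set of times at which at least two coordinates of $\bar y$ vanish.

**Lemma 4.4.** *No $dL_i$ charges $\Gamma$. Moreover, $h=y^-$, and at most one coordinate of $y$ is negative at any time.*

*Proof.* Fix $i\ne j$ and $s$, and let $Y=(\bar y_i,\bar y_j)$. By (4.5) and Assumption 3.1(ii), there are random $c',C'\in(0,\infty)$ such that $c'I\,d\tau\le d\langle Y\rangle\le C'I\,d\tau$ on $[0,s]$.

The function $F_a(z)=(a^2+|z|^2)^{1/2}$ on $\mathbb R^2$ is convex, has gradient of norm at most one, and has Laplacian at least $1/F_a$. Itô's formula gives

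$$\frac{c'}2\int_0^s\frac{d\tau}{F_a(Y)}\le F_a(Y(s))-\int_0^s\nabla F_a(Y)\cdot dY.$$

The right side is bounded in probability as $a\downarrow0$. Hence $\int_0^s|Y|^{-1}d\tau<\infty$ almost surely, and

$$\frac1a\int_0^s1_{\{0<|Y|<a\}}d\tau\le\int_0^s1_{\{0<|Y|<a\}}\frac{d\tau}{|Y|}\to0.$$

So $\bar y_i+\bar y_j$ has no local time at zero.

Let $V$ be the finite variation part of $\bar y$. By Lemma 2.1(ii), the measures $1_{\{Y=0\}}dV_i$ and $1_{\{Y=0\}}dV_j$ are nonnegative and have sum zero. Both therefore vanish. Since $j$ was arbitrary and $d\tau$ does not charge $\Gamma$, (4.5) gives $dL_i\le\sum_k\bar P_{ik}dL_k$ on $\Gamma\cap\{\bar y_i=0\}$. On the rest of $\Gamma$, $dL_i=0$. Now (2.1) shows that $\int_0^s1_\Gamma\,dL=0$.

The process $1_\Gamma$ is predictable and constant on the closures of excursions. By Lemma 2.1(iv),

$$1_\Gamma h_i=\int1_\Gamma\,dh_i=-\int1_\Gamma\,dN_i.$$

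This is a nonnegative martingale starting from zero, so it vanishes. Since $h\ge y^-$, no excursion meets $\Gamma$. On each excursion, therefore, exactly one coordinate $\bar y_i$ is zero. By Lemma 4.3, $y_i=-h_i$ there, while $h_j=0$ and $y_j=\bar y_j+P_{ji}h_i>0$ for $j\ne i$. ∎

The next lemma divides the push between drift and noise. It is the source of the logarithm in (1.2).

**Lemma 4.5.** *For every $i$, $A_i=\alpha_iL_i$ and $\bar N_i=\theta_iL_i$.*

*Proof.* If $\kappa=0$ or $\lambda>0$, this follows from Lemma 4.1(iv) or Lemma 4.2. Assume therefore that $\lambda=0$ and $\beta_i>0$. Define the $C^2$ function

$$p_\epsilon(z)=\int_0^z\big(\eta_i^2+(a^-)^2\big)^{\beta_i\lambda_i}da.$$

For $z\ge0$, its derivative equals

$$\theta^\epsilon:=\exp\big(-\beta_i\lambda_i\log(1/\epsilon)+\beta_i\lambda_i\log\lambda_i\big),$$

which tends to $\theta_i$. For $z<0$, $p'_\epsilon(z)\to1$. The derivatives are locally bounded uniformly in $\epsilon$, so $p_\epsilon(z)\to\theta_iz^+-z^-$ locally uniformly. Since $\lambda_i/\eta_i^2=1/\epsilon$, we also have

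$$\tfrac12(1+v_i^2)\,p_\epsilon''(y_i^\epsilon)=-\beta_iu^\epsilon_i\,p'_\epsilon(y^\epsilon_i).$$

Let $\mathcal O=\{x:|x|<k,\ q_j\cdot x>0\text{ for all }j\ne i\}$ and

$$U^\epsilon=p_\epsilon(y^\epsilon_i)-\theta^\epsilon q_i\cdot\xi^\epsilon-N^\epsilon_i.$$

On $\{x^\epsilon\in\mathcal O\}$ the other multipliers vanish. There, with $\phi=g_\epsilon^\top q_i$, Itô's formula gives

$$dU^\epsilon=(p'_\epsilon-\theta^\epsilon)\,q_i\cdot d\xi^\epsilon+(p'_\epsilon-1)\,dN^\epsilon_i+\beta_iu^\epsilon_ip'_\epsilon\Big[1-\frac{|\phi+v_ie_i|^2}{1+v_i^2}\Big]dt.$$

We multiply by $1_{\mathcal O}(x^\epsilon)$ and estimate the three terms up to time $\tau^\epsilon(s)$.

- The first integrand is bounded and vanishes on $\{y^\epsilon_i\ge0\}$. Its integral tends to zero by (4.3).
- By (4.2), the expected bracket of the second term is at most $C_s\int_{-k|q_i|}^0(p'_\epsilon-1)^2da$, which tends to zero.
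- The third integrand is at most $Cu^\epsilon_i/(1+v_i)\le C\gamma^{-1}1_{\{y^\epsilon_i<0\}}$ in absolute value. By (4.3), the expected integral of this bound is at most $C_s\eta_i/\gamma=C_s\delta_i\lambda_i\to0$.

Thus $\int1_{\mathcal O}(x^\epsilon)dU^\epsilon\to0$ uniformly on $[0,\tau^\epsilon(s)]$ in probability. Since $\mathcal O$ is open, the limit

$$U=\theta_iy_i^+-y_i^--\theta_iq_i\cdot\xi-N_i$$

is locally constant on $\{x\in\mathcal O\}$. By (4.1), so is $U'=y_i-q_i\cdot\xi-\beta_iA_i-N_i$. Using $h_i=y_i^-$, we find

$$U-\theta_iU'=\theta_i\beta_iA_i-(1-\theta_i)\bar N_i.$$

Let $k\to\infty$. Then $\theta_i\beta_i\,dA_i=(1-\theta_i)\,d\bar N_i$ on the set $\{y_j>0\text{ for all }j\ne i\}$. By Lemma 4.4, this set carries $dL_i$, and the claim follows. ∎

Lemmas 4.3–4.5 give

$$\bar x:=x+\sum_ir_iy_i^-=\xi+\sum_i(\nu_iL_i+G_iZ_i),\qquad Q\bar x=\bar y,\qquad L=\Phi(Q\xi).\tag{4.6}$$

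To return to the original time, put $\Theta(t)=\inf\{s:\tau(s)>t\}$ and $\Theta(t-)=\inf\{s:\tau(s)\ge t\}$.

**Lemma 4.6.** *Almost surely, $\Theta(T)<\infty$ for every $T$.*

*Proof.* We work with a moment below one, as in the stochastic Gronwall lemma of [14]. Fix $s$, and let $\sigma_t=\Theta(t)\wedge s$ for $t\le T$. Put

$$\Xi_t=1+\max_{[0,\sigma_t]}|\bar x|,\qquad\xi^*_t=\max_{[0,\sigma_t]}|\xi-x_0|.$$

Lemma 2.3 gives $|L(\sigma_t)|\le C\xi^*_t$. By BDG, Lemma 2.1(v) and Lemma 4.3,

$$\mathbb E\max_{[0,\sigma_t]}|Z_i|^{1/2}\le C\,\mathbb ES_i(\sigma_t)^{1/4}\le C\,\mathbb E\bar N_i(\sigma_t)^{1/2}\le C\,\mathbb E(\xi^*_t)^{1/2}.$$

Hence $\mathbb E\,\Xi_t^{1/2}\le C+C\,\mathbb E(\xi_t^*)^{1/2}<\infty$, by (4.6). Since $x=\bar x$ holds $d\tau$-almost everywhere, BDG and Young's inequality give, for every $a>0$,

$$\mathbb E(\xi^*_t)^{1/2}\le C_T\,\mathbb E\Big[\Xi_t^{3/8}\Big(\int_0^t\Xi_{t'}^{1/2}dt'\Big)^{1/4}\Big]\le a\,\mathbb E\,\Xi_t^{1/2}+C_{T,a}\int_0^t\mathbb E\,\Xi_{t'}^{1/2}dt'.$$

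For small $a$, Gronwall's inequality bounds all these expectations independently of $s$. Since $\sigma_T\le T+\sum_i(A_i+S_i)(\sigma_T)$, we get $\mathbb E(\Theta(T)\wedge s)^{1/4}\le C_T$. Let $s\to\infty$. ∎

We can now prove the main results.

**Theorem 4.1.** *Suppose that (1.2) and Assumptions 3.1 and 4.1 hold. Let $T>0$ and $1\le p<\infty$. Every sequence $\epsilon\to0$ has a subsequence along which the following statements hold for some solution $(X,L,W,J)$ of (1.3).*

*(i) In $L^p(0,T;\mathbb R^n)\times C([0,T];\mathbb R^{m+l})$, and jointly with the finite-dimensional distributions of the first component,*

$$\Big(x^\epsilon,\ \Big(\int_0^\cdot u_i^\epsilon\,dt\Big)_{i\le m},\ W\Big)\Rightarrow\big(X,\ (\alpha_iL_i)_{i\le m},\ W\big).$$

*(ii) Jointly with (i), $\max_{[0,T]}(q_i\cdot x^\epsilon)^-\Rightarrow M_i$, where almost surely $M_i>0$ if and only if $\theta_iL_i(T)>0$.*

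*In cases (a)–(c) of Theorem 3.1, (i) holds for the whole family. In cases (a) and (b),*

$$\lim_{\epsilon\to0}\mathbb P\Big(\min_{[0,T]}q_i\cdot x^\epsilon\ge-a\Big)=\mathbb E\,e^{-\theta_iL_i(T)/a},\qquad a>0.\tag{4.7}$$

*In case (a), the convergence in (i) holds in probability on the original space, and*

$$\max_{[0,T]}\Big|x^\epsilon+\sum_ir_i(q_i\cdot x^\epsilon)^--X\Big|\to0\quad\text{in probability}.\tag{4.8}$$

*Proof.* We first construct the driving processes. By Lemmas 4.1(ii) and 4.4, the measures $dS_i$ are mutually singular. The Kunita–Watanabe inequality and Lemma 4.1(i) then show that all coordinates of $w,Z_1,\dots,Z_m$ are pairwise orthogonal.

Knight's theorem [13, Section V.1] states that orthogonal continuous martingales are time changes of independent Brownian motions. After the usual enlargement of the space, we can thus write

$$w=W\circ\tau,\qquad Z_i=B_i\circ S_i,$$

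with independent $l$-dimensional Brownian motions $W,B_1,\dots,B_m$.

Let $\sigma$ be a finite stopping time. Apply Knight's theorem to the martingales shifted by $\sigma$, conditionally on an arbitrary event of $\mathcal F_\sigma$ of positive probability. It shows that

$$W(\tau(\sigma)+\cdot)-W(\tau(\sigma)),\qquad B_i(S_i(\sigma)+\cdot)-B_i(S_i(\sigma))\tag{4.9}$$

are independent Brownian motions, independent of $\mathcal F_\sigma$. The path of $B_i$ up to $S_i(\sigma)$ is $\mathcal F_\sigma$-measurable. Taking $\sigma=\Theta(t)$, we conclude that $W$ is a Brownian motion for $\mathcal G_t=\mathcal F_{\Theta(t)}\vee\sigma(B_1,\dots,B_m)$.

Define

$$H_i(a)=\inf\{r:e_i\cdot B_i(r)>a\},\qquad J_i(a)=G_iB_i(H_i(a)).$$

Since $G_ie_i=0$, the process $G_iB_i$ is independent of the subordinator $H_i$. The formula $\mathbb Ee^{-\mu H_i(a)}=e^{-a\sqrt{2\mu}}$ gives (1.4).

Next we identify the limit. Fix $t$, and let $\sigma$ be $\Theta(t-)$ or $\Theta(t)$. Then $\sigma$ is zero or belongs to the support of $d\tau$. Thus $y(\sigma)\ge0$ and $h(\sigma)=0$. By Lemmas 4.3 and 4.5, at time $S_i(\sigma)$ the process $e_i\cdot B_i$ equals its running maximum $\theta_iL_i(\sigma)$. By (4.9), it exceeds that value immediately afterwards. Hence

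$$S_i(\sigma)=H_i(\theta_iL_i(\sigma))\quad\text{a.s.}\tag{4.10}$$

For $\sigma=\Theta(t)$, right continuity extends (4.10) to all $t$ simultaneously.

The processes $w$, $\xi$, $L=\Phi(Q\xi)$ and $A$ are constant on every interval $[\Theta(t-),\Theta(t)]$. In particular, $L\circ\Theta$ is continuous. Composing (4.6) with $\Theta$ and using (4.10), we see that $(x\circ\Theta,L\circ\Theta,W,J)$ solves (1.3). From now on, $X$ and $L$ denote these time-changed processes. Furthermore, (4.10) and the identity $s=\tau+\sum_i(A_i+S_i)$ show that $\Theta(t-)=\Theta(t)$ almost surely for each fixed $t$.

We now prove convergence. Since $\tau^\epsilon\to\tau$ locally uniformly and $\tau(\infty)=\infty$, the functions $\Theta^\epsilon$ are almost surely bounded on $[0,T]$. If $t_\epsilon\to t$, every cluster point of $\Theta^\epsilon(t_\epsilon)$ lies in $[\Theta(t-),\Theta(t)]$. Hence $x^\epsilon(t)\to X(t)$ boundedly at every $t$ with $\Theta(t-)=\Theta(t)$. This excludes only countably many times and, almost surely, no fixed time. For a process whose limit is constant on all the intervals $[\Theta(t-),\Theta(t)]$, the convergence is uniform. This proves (i). In case (a), it also gives uniform convergence of $x^\epsilon+\sum_ir_i(q_i\cdot x^\epsilon)^-$, by (4.6) and (4.10).

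In the same way,

$$\max_{[0,T]}(y^\epsilon_i)^-\to M_i:=\max_{[0,\Theta(T)]}h_i.$$

By Lemma 4.3 and (4.10), $M_i$ is the largest fall of $e_i\cdot B_i$ below its running maximum before time $H_i(\theta_iL_i(T))$. This proves (ii). The running maximum of a Brownian motion at its first fall of size $a$ is exponential with mean $a$ [13]. In cases (a) and (b), $L$ is a function of $W$ and so is independent of $B_i$. Therefore $\mathbb P(M_i\le a)=\mathbb Ee^{-\theta_iL_i(T)/a}$, which is continuous in $a>0$.

Finally, Theorem 3.1 removes the subsequences in (i) and gives (4.7). In case (a), the limits are measurable functions of $W$. Joint convergence in law with $W$ then implies convergence in probability, as one sees by approximating these functions in measure by continuous ones. ∎

**Theorem 4.2.** *Suppose that Assumptions 3.1 and 4.1 hold in the form required for $\kappa>0$, without assuming that the limit (1.2) exists. Let $(X^\infty,L^\infty)$ solve (1.3) with $\kappa=\infty$, so that $X^\infty$ is the diffusion reflected along the $b_i$. If $\mathbb P(L^\infty(T)\ne0)>0$, the following statements are equivalent:*

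*(i) $\max_{[0,T]}|x^\epsilon-X^\infty|\to0$ in probability;*

*(ii) $\max_{[0,T]}|(Qx^\epsilon)^-|\to0$ in probability;*

*(iii) $\gamma^2=o(\epsilon\log(1/\epsilon))$.*

*Proof.* Under (iii), all $\theta_i$ vanish, and (i) follows from Theorem 4.1(ii) and (4.8). Clearly (i) implies (ii).

Suppose that (ii) holds and (iii) fails. Along some sequence, (1.2) holds with $\kappa<\infty$, so all $\theta_i$ are positive. By Theorem 4.1(ii), a limit point satisfies $L(T)=0$ almost surely. On $[0,T]$ it therefore also solves the system with $\kappa=\infty$. Uniqueness gives $L^\infty(T)=0$ almost surely, a contradiction. ∎

**Remark 2.** If $m\ge2$ and the jumps feed back into $Qf$ or $Qg$, we have not proved uniqueness for (1.3). In that case Theorem 4.1 only identifies the equation satisfied by the limit points. We also do not treat negative entries of $P$, which allow a spike at one face to cross another.

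## 5 Two applications

The first application shows the change of reflection direction. The second shows the jumps and the threshold in closed form.

### 5.1 The bridge of ideal diodes

We take the circuit of [19, Section 5.1] and replace its box of multipliers by the cone $\mathbb R^4_+$. The state consists of the inductor current $x_1$ and the capacitor voltage $x_2$. With a scalar Brownian motion, $x(0)=(-1,0)$ and $\Sigma=u_1+u_2+u_3+u_4$, the model is

$$
\left\{
\begin{aligned}
&dx_1=\big[-\tfrac23x_1+\tfrac13(u_2-u_3)+2\sin(3t-\tfrac\pi3)\big]dt+(ax_1+b\Sigma+c\sin t)\,dW,\\
&dx_2=\big[-\tfrac15x_2+u_1+u_4\big]dt+(ax_2+b\Sigma)\,dW,\\
&0\le u\perp(x_2-u_3,\ x_1+u_4,\ u_1-x_1,\ x_2-u_2)^\top+\epsilon u\ge0.
\end{aligned}\right.\tag{5.1}
$$

Let $a\ge0$, $b>0$ and $c\in\mathbb R$. Let $(X,L)$, with $X(0)=(-1,0)$, solve

$$
\left\{
\begin{aligned}
&dX_1=\big[-\tfrac23X_1+\tfrac13X_2+2\sin(3t-\tfrac\pi3)\big]dt+[aX_1+b(X_2-X_1)+c\sin t]\,dW+dL,\\
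&dX_2=\big[-\tfrac15X_2-X_1\big]dt+[aX_2+b(X_2-X_1)]\,dW+dL,\\
&X_2\ge0,\qquad dL\ge0,\qquad X_2\,dL=0.
\end{aligned}\right.\tag{5.2}
$$

Denote the first zero of $X_1$ by $\zeta$.

**Proposition 5.1.** *For each $t>0$, the solution $x^\epsilon(t)$ of (5.1) converges to $X(t)$ in probability on the event $\{t<\zeta\}$.*

*Proof.* Fix $\rho\in(0,1)$ and $\epsilon\le\rho^2$. Put $z=x_2^-/\epsilon$, $k=\max(-x_1,\rho)$ and

$$\bar u_2=\frac{(x_2+\epsilon k)^+}{1+\epsilon^2},\qquad\bar u_4=\frac{(k-z-\epsilon x_2^+)^+}{1+\epsilon^2}.$$

On $\mathcal R_\rho=\{x_1<-\rho,\ x_2<1/\rho\}$, the unique solution of the complementarity problem is $u=(z,\bar u_2,0,z+\bar u_4)$. This is checked by substitution in the two cases $x_2\le-\epsilon k$ and $x_2>-\epsilon k$.

Using this formula on all of $\mathbb R^2$ defines a system of the form (1.1) with the single multiplier $z$. Its data are $q_1=(0,1)$, $b_1=(0,2)$, $D_1=(2b,2b)^\top$ and $\gamma=1$. On $\{x_2\ge0\}$, $(\bar u_2,\bar u_4)\to(x_2,k)$ locally uniformly. If $a\epsilon\le b/2$, the normal noise satisfies

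$$ax_2+b(2z+\bar u_2+\bar u_4)\ge b(z+\rho/2).$$

So Assumptions 3.1 and 4.1 hold, with $\kappa=0$, $G_1=0$ and $\nu_1=r_1=(1,1)$.

By (4.8), for the modified system $x^\epsilon+(1,1)(x_2^\epsilon)^-$ converges uniformly in probability. Its limit agrees with $X$ until $X$ leaves $\mathcal R_\rho$. Also, $x^\epsilon\le x^\epsilon+(1,1)(x^\epsilon_2)^-$. Hence, on the event that $X$ stays in $\mathcal R_\rho$ up to time $t$, the probability that the modified solution leaves $\mathcal R_\rho$ tends to zero. Until it leaves, it coincides with the solution of (5.1). Apply the convergence at a fixed time from Theorem 4.1 and let $\rho\downarrow0$. ∎

The process $X_2$ starts from zero with nonzero diffusion coefficient, so $L(t)>0$ for all $t>0$. Before $\zeta$ it spends zero time at zero, so $dL$ is singular there. The limit is therefore not the state of a Carathéodory solution of (5.1) with $\epsilon=0$. Moreover, the drift applies the clamping current along $(0,2)$, to the capacitor alone. For every $b>0$, however small, the limit applies the same singular push to the inductor as well.

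### 5.2 A clamp with several noises

Consider a clamped variable $x_1$ and a second variable $x_2$ that only picks up noise from the clamping current:

$$dx_1=u\,dt+dW_1+\gamma u\,dW_2,\qquad dx_2=\gamma u\,dW_3,\qquad0\le u\perp x_1+\epsilon u\ge0,\qquad x(0)=0.$$

Here $\beta_1=\delta_1=1$ and $\theta_1=e^{-\kappa}$. Remark 1 and case (b) of Theorem 3.1 apply. The limit is

$$X_1=W_1+L,\qquad L(t)=\max_{[0,t]}W_1^-,\qquad X_2=J(e^{-\kappa}L),$$

where $J$ is a standard Cauchy process independent of $W$. Since $L(t)$ has the law of $|W_1(t)|$, its Laplace transform is

$$\Psi_t(k)=\mathbb Ee^{-kL(t)}=e^{k^2t/2}\operatorname{erfc}\big(k\sqrt{t/2}\big).$$

Theorem 4.1 gives

$$\mathbb Ee^{\mathrm izx^\epsilon_2(t)}\to\Psi_t(e^{-\kappa}|z|),\qquad\mathbb P\Big(\min_{[0,t]}x^\epsilon_1\ge-a\Big)\to\Psi_t(e^{-\kappa}/a).$$

For $\kappa=\infty$, both limits equal one. For $\kappa<\infty$, the continuous square-integrable martingales $x_2^\epsilon$ converge to a jump process with $\mathbb E|X_2(t)|=\infty$ for all $t>0$. By Fatou's lemma, $\mathbb E\int_0^T|x^\epsilon|^2dt\to\infty$. The solutions then converge in law while diverging in the mean-square norm used in [19].
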